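# A JOHNSON-LINDENSTRAUSS LEMMA FOR THE WHOLE SPACE AND FOR ALL $n$ AT ONCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a map from a subset of $R^d$ to $R^k$ changes squared distances by factors within $1\pm\varepsilon$. We show that it extends to a map of all of $R^d$ into $R^{d+k}$ whose distortion is $1+O(1/\log^2(1/\varepsilon))$ as $\varepsilon\to0$. We deduce three strengthenings of the Johnson-Lindenstrauss lemma, where $0<\delta\le1$: (1) the embedding of Frankl and Maehara (1990), with their bound on $k$ unchanged, is the restriction of such a near-isometry of the whole space, (2) any $n$ points of $R^d$ are carried into a subspace of dimension at most $e^{O(1/\delta)}\log n$ by a bijection of $R^d$ of distortion $1+\delta$, and (3) any sequence in Hilbert space has an embedding of distortion $1+\delta$ in which, for every $n$, the first $n$ points use only the first $e^{O(1/\sqrt\delta)}\log n$ coordinates. For small $\delta$ and large $n$, the bounds in (2) and (3) are best possible apart from the constants in the exponents.

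*Key words and phrases:* Johnson-Lindenstrauss lemma, outer bi-Lipschitz extension, prioritized dimension reduction, analytic disc, Harnack inequality.

## 1. Introduction

For $D\ge1$, a map $F$ from a subset of one real Hilbert space to another is called a *$D$-embedding* if

$$D^{-1}|x-y|^2\le|F(x)-F(y)|^2\le D|x-y|^2$$

for all $x,y$ in its domain. Up to scaling, these are the maps of distortion at most $D$. A *$k$-space* is a linear subspace of dimension $k$. Logarithms are natural unless a base is shown.

Frankl and Maehara (1990, Theorem 6.1) gave the lemma of Johnson and Lindenstrauss (1984) the following form. Let $0<\varepsilon<1$ and $n\ge2$, and let $k$ be an integer with

$$k\ge4(\varepsilon^2/2-\varepsilon^3/3)^{-1}\log n.\tag{1.1}$$

Then every set $V$ of at most $n$ points in Euclidean space admits a map $f:V\to R^k$ with

$$1-\varepsilon<|f(x)-f(y)|^2/|x-y|^2<1+\varepsilon\qquad(x,y\in V,\ x\ne y).\tag{1.2}$$

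Note that (1.1) holds whenever $k\ge24\varepsilon^{-2}\log n$.

The optimal order of $k$ is now known to be $\min\{n,\varepsilon^{-2}\log(2+\varepsilon^2n)\}$ for $\varepsilon<1/2$ (Larsen and Nelson (2017), Alon and Klartag (2017), Jain (2026)). We do not lower $k$; we strengthen the conclusion. The lemma says nothing about points outside $V$, and its map has to be chosen afresh when $V$ grows. Theorems 2.1 and 4.1 remove these two limitations. Both rest on the following result.

**THEOREM 1.1.** *Let $0<\varepsilon<1$ and $\lambda=\pi^2/\{2\log(1/\varepsilon)\}$. Let $V$ be any nonempty subset of $R^d$, and let $f:V\to R^k$ satisfy (1.2). Then there is a bijection $\Phi$ of $R^d\oplus R^k$ onto itself such that*

(1) *$\Phi(x,0)=(0,f(x))$ for all $x\in V$,*

(2) *$\Phi$ is an $e^\lambda$-embedding, and*

(3) *the restriction of $\Phi$ to $R^d\oplus\{0\}$ is a $(\cosh\lambda)$-embedding.*

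An extension that may use additional coordinates is called an *outer extension*. The closest earlier work is Mahabadi *et al.* (2018). They showed that a map of distortion $D$ has an outer extension of distortion $3D$. For near-isometries they obtained distortion tending to 1 in two cases: when a single point is added, and when $d=k=1$, where they found the order $1/\log^2(1/\varepsilon)$. They left the general case open. Bijective extensions, with a constant not tending to 1, go back to Alestalo and Väisälä (1997).

Like these authors, we begin with the theorem of Kirszbraun (1934): a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. The path $(x\cos\theta,f(x)\sin\theta)$ used below is of a kind familiar from the Kneser-Poulsen problem (e.g., Bezdek and Connelly (2002)). We let $\theta$ be complex and extend this motion by solving an equation of the type introduced by Bishop (1965). This is analogous to the extension of holomorphic motions of the plane (Słodkowski (1991)).

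We need two facts about the Hardy space $H^2$ of the unit disc (e.g., Duren (1970)).

(a) For a real function $Y\in L^2$ on the unit circle and a real number $z$, exactly one $u\in H^2$ has $\operatorname{Re}u(0)=z$ and $\operatorname{Im}u=Y$ on the circle. Its real part on the circle is $z-\mathcal HY$, where the conjugation operator $\mathcal H$ is linear and has norm 1 on $L^2$.

(b) A product of two $H^2$ functions is the Poisson integral of its boundary values.

**PROOF.** Put $E=R^d\oplus R^k$, $L=(1-\varepsilon)^{-1/2}$ and $T=\frac12\log(1/\varepsilon)$. Since $1-\tanh^2T=\cosh^{-2}T>\varepsilon$, we have

$$\kappa:=L\tanh T<1.$$

Both $f$ and $f^{-1}$ are $L$-Lipschitz. Let $g:R^d\to R^k$ and $h:R^k\to R^d$ be $L$-Lipschitz extensions of them.

The function

$$\theta(\zeta)=\frac{2T}{\pi}\log\frac{1+\zeta}{1-\zeta}$$

maps the unit disc onto the strip $|\operatorname{Im}\theta|<T$. For $|\zeta|=1$, $\zeta\ne\pm1$, write $\theta(\zeta)=s+it$, so that $t=\pm T$. Put $a=\cosh T\cos s$ and $b=\cosh T\sin s$. Then

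$$\cos\theta=a-ib\tanh t,\qquad\sin\theta=b+ia\tanh t.\tag{1.3}$$

We have $ab\ne0$ for all but countably many $\zeta$ on the circle. For these $\zeta$, define $\phi_\zeta:E\to E$ by

$$\phi_\zeta(p,q)=(\tanh t)\,\bigl(-b\,h(q/b),\ a\,g(p/a)\bigr).$$

This map is $\kappa$-Lipschitz, it is jointly continuous in $(\zeta,p,q)$ where defined, and $|\phi_\zeta(0)|$ is bounded in $\zeta$.

Given $z\in E$, we seek a function $u$ from the disc to the complexification of $E$, with coordinates in $H^2$, such that

$$\operatorname{Re}u(0)=z,\qquad\operatorname{Im}u(\zeta)=\phi_\zeta(\operatorname{Re}u(\zeta))\quad\text{for almost all }|\zeta|=1.\tag{1.4}$$

By (a), applied to each coordinate, this is equivalent to the equation

$$X=z-\mathcal H[\phi_\zeta(X(\zeta))]$$

for the boundary function $X=\operatorname{Re}u$. The right side is a $\kappa$-Lipschitz map of the space of $E$-valued $L^2$ functions into itself. Hence (1.4) has exactly one solution $u_z$.

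Uniqueness has three consequences. First, for $x\in V$, the bounded analytic function $(x\cos\theta,f(x)\sin\theta)$ satisfies (1.4) with $z=(x,0)$. This follows from (1.3), since $g(x)=f(x)$ and $h(f(x))=x$. Therefore

$$u_{(x,0)}(\zeta)=\bigl(x\cos\theta(\zeta),\ f(x)\sin\theta(\zeta)\bigr)\qquad(x\in V).\tag{1.5}$$

Second, replacing $\zeta$ by $\bar\zeta$ changes $(a,b,t)$ to $(a,b,-t)$, so $\phi_{\bar\zeta}=-\phi_\zeta$. Thus $\overline{u_z(\bar\zeta)}$ also solves (1.4). It follows that $u_z$ is real on the interval $(-1,1)$, and $u_z(0)=z$.

Third, let $J(p,q)=(p,-q)$. Replacing $\zeta$ by $-\zeta$ changes $(a,b,t)$ to $(a,-b,-t)$, so $J\circ\phi_{-\zeta}\circ J=\phi_\zeta$. Thus $Ju_z(-\zeta)$ solves (1.4) with $Jz$ in place of $z$. In particular,

$$u_z(-\zeta)=Ju_z(\zeta)\qquad(z\in R^d\oplus\{0\}).\tag{1.6}$$

Now put $r=\tanh(\lambda/2)$ and define

$$\Phi(z)=u_z(r)\in E.$$

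Since $\theta(r)=2T\lambda/\pi=\pi/2$, assertion (1) follows from (1.5).

For $z\ne z'$, let $w=u_z-u_{z'}$, and let $P=\sum_jw_j^2$ be the sum of the squares of its coordinates. This function is analytic in the disc. By (1.4), almost everywhere on the circle,

$$\operatorname{Re}P=|\operatorname{Re}w|^2-|\operatorname{Im}w|^2\ge(1-\kappa^2)|\operatorname{Re}w|^2\ge0.$$

By (b), $\operatorname{Re}P\ge0$ throughout the disc. Since $w$ is real at $0$ and at $r$,

$$P(0)=|z-z'|^2,\qquad P(r)=|\Phi(z)-\Phi(z')|^2.$$

Harnack's inequality gives

$$e^{-\lambda}=\frac{1-r}{1+r}\le\frac{P(r)}{P(0)}\le\frac{1+r}{1-r}=e^\lambda,$$

which is (2). The image of $\Phi$ is therefore closed, and it is open by invariance of domain. So $\Phi$ is a bijection.

Finally, suppose $z,z'\in R^d\oplus\{0\}$. Then $P$ is even by (1.6). Hence $P(\zeta)=P_1(\zeta^2)$, where $P_1$ is analytic in the disc with nonnegative real part. Applying Harnack's inequality to $P_1$ at $r^2$, and noting that $(1+r^2)/(1-r^2)=\cosh\lambda$, we obtain (3). □

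The remaining sections apply this theorem to dimension reduction and show that the resulting bounds have the right order.

## 2. Flattening a finite set

The next theorem has the same hypothesis as Theorem 6.1 of Frankl and Maehara (1990).

**THEOREM 2.1.** *Let $0<\varepsilon<1$ and $n\ge2$, and let $k$ satisfy (1.1). For any set $V$ of at most $n$ points in $R^d$, there is a map $F:R^d\to R^d\oplus R^k$ which carries $V$ into the $k$-space $\{0\}\oplus R^k$, satisfies (1.2) on $V$, and is a $D$-embedding of the whole of $R^d$, where*

$$D=\cosh\frac{\pi^2}{2\log(1/\varepsilon)}=1+\frac{\pi^4/8+o(1)}{\log^2(1/\varepsilon)}\qquad(\varepsilon\to0).$$

*Remark.* The theorem of Mahabadi *et al.* (2018) gives distortion $3+o(1)$ here. Narayanan and Nelson (2019) preserve, within $1\pm\varepsilon$ and in dimension $O(\varepsilon^{-2}\log n)$, the distances from every point of $R^d$ to the points of $V$. Their accuracy on those pairs is better than ours, but they do not control pairs with both points outside $V$.

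**PROOF.** Take $f$ satisfying (1.2), apply Theorem 1.1, and put $F(x)=\Phi(x,0)$. □

We shall use this in the following form. Write

$$D_M=\exp(110/\log^2M).$$

**COROLLARY 2.1.** *Let $M\ge5000$ and $m\ge1$ be integers. Let $V$ be a set of at most $2^m$ points, including $0$, in a Euclidean space $W$. Then there is a $D_M$-embedding $F:W\to W\oplus R^{Mm}$ with $F(0)=0$ whose $W$-component vanishes on $V$.*

**PROOF.** Take $\varepsilon=M^{-1/3}$. Then $24\varepsilon^{-2}\log2^m<17M^{2/3}m\le Mm$, so Theorem 2.1 applies with $k=Mm$. Subtract $F(0)$ from $F$. The bound follows from $\cosh\lambda\le\exp(\lambda^2/2)$ and $9\pi^4/8<110$. □

If a larger subspace is allowed, no additional coordinates are needed.

**THEOREM 2.2.** *Let $0<\delta\le1$ and $n\ge2$. For any $n$-point set $V$ in $R^d$, there is a $(1+\delta)$-embedding of $R^d$ onto itself which carries $V$ into a subspace of dimension at most $e^{47/\delta}\log n$.*

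**PROOF.** Put $\varepsilon=e^{-10/\delta}$ and $k=\lceil24\varepsilon^{-2}\log n\rceil$. Then

$$18\varepsilon^{-2}k\le450\,\varepsilon^{-4}\log n\le e^{47/\delta}\log n.$$

If $d\le18\varepsilon^{-2}k$, the identity map will do. So assume $d>18\varepsilon^{-2}k$.

Let $Q$ be the orthogonal projection onto a uniformly random $k$-space $K$. For a fixed unit vector $v$, the variable $B=|Qv|^2$ has the distribution Beta$(k/2,(d-k)/2)$ (Frankl and Maehara (1990), Theorem 1.1). Hence

$$\mathbb EB^k=\prod_{i=0}^{k-1}\frac{k+2i}{d+2i}\le(3k/d)^k,$$

and Markov's inequality gives $\Pr(B>\varepsilon^2/2)\le3^{-k}<n^{-2}$. So we may fix $K$ such that $|Q(x-y)|^2\le\varepsilon^2|x-y|^2/2$ for all $x,y\in V$. Then

$$|Q(x-y)|\le\varepsilon|(I-Q)(x-y)|\qquad(x,y\in V).$$

By Kirszbraun's theorem, $V$ lies on the graph of an $\varepsilon$-Lipschitz map $\psi:K^\perp\to K$. The shear $(p,q)\mapsto(p,q-\psi(p))$ is a bijection of $K^\perp\oplus K$, and both it and its inverse are $(1+\varepsilon)$-Lipschitz. It carries $V$ onto a set $V'\subset K^\perp$.

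Apply Theorem 1.1 to a map $V'\to K$ satisfying (1.2), and compose the resulting $\Phi$ with the shear. The composition is a bijection of $R^d$ carrying $V$ into $K$. It is a $D$-embedding with

$$D=(1+\varepsilon)^2\exp(\pi^2\delta/20)\le e^{\delta/2}\le1+\delta.\qquad\square$$

## 3. The vertices of a cross-polytope

Here we show that the dependence on the error in Section 2 has the right order. The first step is that a near-isometry almost preserves midpoints.

**LEMMA 3.1.** *Let $0<\delta\le1$, and let $F$ be a $(1+\delta)$-embedding of $R^d$ into a Hilbert space. Then*

$$\Bigl|F\Bigl(\frac{x+y}2\Bigr)-\frac{F(x)+F(y)}2\Bigr|\le\eta|x-y|\qquad(x,y\in R^d)\tag{3.1}$$

*holds with $\eta=\sqrt\delta$. If $F$ is onto, it also holds with $\eta=2\delta$.*

**PROOF.** Put $D=1+\delta$, $c=(x+y)/2$ and $\rho=|x-y|$. Let $e$ be the vector whose norm is on the left of (3.1). For any $w\in R^d$, the parallelogram law, used in both spaces, gives

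$$\begin{aligned}|F(w)-F(c)+e|^2&=\tfrac12|F(w)-F(x)|^2+\tfrac12|F(w)-F(y)|^2-\tfrac14|F(x)-F(y)|^2\\&\le D|w-c|^2+(D-D^{-1})\rho^2/4\\&\le D|w-c|^2+\delta\rho^2/2.\end{aligned}$$

Taking $w=c$ proves the first assertion. If $F$ is onto and $e\ne0$, choose $w$ with $F(w)=F(c)+\rho e/|e|$. Then $|w-c|^2\le D\rho^2$, and so

$$(\rho+|e|)^2\le(D^2+\delta/2)\rho^2\le(1+2\delta)^2\rho^2.\qquad\square$$

**THEOREM 3.1.** *Let $0<\delta\le1$, and let $d$ be sufficiently large in terms of $\delta$. Let $V=\{0,\pm e_1,\dots,\pm e_d\}$, where $e_1,\dots,e_d$ is the standard basis of $R^d$, and put $n=2d+1$. If a $(1+\delta)$-embedding $F$ of $R^d$ into a Hilbert space carries $V$ into a $k$-space, then*

$$k\ge\tfrac1{10}\,2^{1/(64\sqrt\delta)}\log n.\tag{3.2}$$

*If $F$ is onto, then also $k\ge\tfrac1{10}\,2^{1/(128\delta)}\log n$.*

*Remark.* The proof combines the dyadic summation used for quasi-linear maps (see Kalton and Peck (1979)) with a count of sparse sums, in the spirit of Larsen and Nelson (2017).

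**PROOF.** Let $K$ be the $k$-space. We may assume $F(0)=0$. Take $\eta$ as in Lemma 3.1. Applying (3.1) to the pairs $x,y$ and $0,x+y$, we get

$$|F(x+y)-F(x)-F(y)|^2\le4\eta^2(|x-y|+|x+y|)^2\le16\eta^2(|x|^2+|y|^2).\tag{3.3}$$

Put $m=\lfloor1/(64\eta)\rfloor$ and $s=2^m$. Let $\xi_1,\dots,\xi_s$ be independent and uniform on $\{\pm e_1,\dots,\pm e_d\}$, and set

$$S=\sum_i\xi_i,\qquad Z=F(S)-\sum_iF(\xi_i).$$

For $1\le t\le m$, divide the indices into consecutive blocks of length $2^t$. To each block attach the vector $F(x+y)-F(x)-F(y)$, where $x$ and $y$ are the sums of the $\xi_i$ over its two halves. Let $Z_t$ be the sum of these vectors. Then $Z=Z_1+\dots+Z_m$.

The summands of $Z_t$ are independent, and $\mathbb E(|x|^2+|y|^2)=2^t$ for each block. So (3.3) gives $\mathbb E|Z_t-\mathbb EZ_t|^2\le16\eta^2s$. Therefore

$$\bigl(\mathbb E|Z-\mathbb EZ|^2\bigr)^{1/2}\le4\eta m\sqrt s\le\sqrt s/16.$$

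Hence, with probability at least $3/4$, the point $F(S)$ is within $\sqrt s/8$ of the affine space $A=K+\mathbb EZ$.

Let $G$ be the set of vectors $w$ that have exactly $s$ nonzero coordinates, each equal to $\pm1$, and for which $F(w)$ is within $\sqrt s/8$ of $A$. If $d\ge2s^2$, the $\xi_i$ lie on distinct axes with probability at least $3/4$. Thus $\Pr(S\in G)\ge1/2$.

Fix $w\in G$. If $S\in G$ and $|S-w|<\sqrt s$, then $\langle S,w\rangle>s/2$, so more than half of the $\xi_i$ are not orthogonal to $w$. This has probability at most $2^s(s/d)^{s/2}$. Hence a maximal subset $N$ of $G$ with mutual distances at least $\sqrt s$ satisfies

$$|N|\ge\tfrac12\{d/(4s)\}^{s/2}.$$

Project $F(N)$ orthogonally onto $A$. The projected points lie in a ball of radius $\sqrt{2s}$, and their mutual distances are at least $(2^{-1/2}-1/4)\sqrt s>0.45\sqrt s$. Comparing volumes gives $|N|\le8^k$.

Since $2\log8<5$, it follows that $k\ge(s/5)\log n$ for large $d$. Both assertions now follow from $s\ge2^{1/(64\eta)}/2$. □

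Thus the exponent $1/\delta$ in Theorem 2.2 has the right order. The least $k$ satisfying (1.1) is $O(\varepsilon^{-2}\log n)$. So (3.2) also shows that, for this $k$, the order $1/\log^2(1/\varepsilon)$ in Theorem 2.1 cannot be improved by any choice of $F$.

The proof of (3.2) evaluates $F$ only at points of $\frac12\mathbb Z^d$ of norm at most $s$. This gives the following.

**COROLLARY 3.1.** *For $\delta$, $d$ and $V$ as in Theorem 3.1, there is a finite set $V^*\supset V$ in $R^d$ such that (3.2) holds for every $(1+\delta)$-embedding of $V^*$ that carries $V$ into a $k$-space.*

## 4. Johnson-Lindenstrauss lemma for sequences

Elkin *et al.* (2018) asked for a *prioritized* Johnson-Lindenstrauss lemma, in which the number of coordinates used by a point depends on its rank and not on the size of the set. Mahabadi *et al.* (2018) obtained one by taking outer extensions successively along blocks of doubly exponential size. In their embedding the first $n$ points have distortion $O(\log\log n)$ and use $O(\log^{3+\gamma}n)$ coordinates, for any fixed $\gamma>0$. We obtain distortion $1+\delta$ and, for fixed $\delta$, $O(\log n)$ coordinates.

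We use blocks of the same kind. To keep the errors from adding up over the blocks, we work in mutually orthogonal subspaces in parallel, with only five extensions in each. This improves the dimension only partly, so we then repeat the procedure.

Call a finite sequence $v_1,\dots,v_N$ *$R$-flat* if

$$\dim\operatorname{span}(v_1,\dots,v_j)\le R\log_2j\qquad(1\le j\le N).$$

This forces $v_1=0$. Conversely, every sequence of length $N$ with $v_1=0$ is $N$-flat.

**LEMMA 4.1.** *Let $M\ge5000$ be an integer. Any $M^6$-flat sequence is carried to an $M^3$-flat sequence by some $D_M^5$-embedding.*

**PROOF.** Put $X_{-1}=\{0\}$ and

$$X_i=\{v_j:j\le\min(N,2^{M^i})\}\qquad(i\ge0).$$

For $i\ge0$, let $W_i$ be the orthogonal complement of $\operatorname{span}X_{i-1}$ in $\operatorname{span}X_i$, and let $P_i$ be the orthogonal projection onto $W_i$. The span of the sequence is the orthogonal sum of finitely many $W_i$. Moreover,

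$$\dim W_i\le M^{i+6},\qquad P_i=0\ \text{ on }X_{i-1}.$$

Fix $i$ and put $B_{i,i-1}=P_i$. For $l=i,\dots,i+4$ in turn, apply Corollary 2.1 with $m=M^l$ to the set $B_{i,l-1}(X_l)\subset W_i$, which contains $0$. This gives a $D_M$-embedding

$$F_{i,l}:W_i\to W_i\oplus R^{M^{l+1}}.$$

Define $B_{i,l}$ and $A_{i,l}$ by

$$(B_{i,l},A_{i,l})=F_{i,l}\circ B_{i,l-1}.$$

Finally put $A_{i,i+5}=B_{i,i+4}$.

By construction, $B_{i,l}$ vanishes on $X_l$ for $i-1\le l\le i+4$, and each $F_{i,l}$ fixes $0$. Hence, for $i\le l\le i+5$,

$$A_{i,l}\text{ vanishes on }X_{l-1}\text{ and takes values in a space of dimension at most }M^{l+1}.\tag{4.1}$$

For two terms $x,y$ of the sequence, each of the five steps replaces $|B_{i,l-1}(x)-B_{i,l-1}(y)|^2$ by

$$|B_{i,l}(x)-B_{i,l}(y)|^2+|A_{i,l}(x)-A_{i,l}(y)|^2,$$

which differs from it by a factor at most $D_M$. Therefore

$$D_M^{-5}|P_i(x-y)|^2\le\sum_{l=i}^{i+5}|A_{i,l}(x)-A_{i,l}(y)|^2\le D_M^5|P_i(x-y)|^2.$$

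Let $F$ be the orthogonal direct sum of all the maps $A_{i,l}$. Summing over $i$ shows that $F$ is a $D_M^5$-embedding, and $F(v_1)=0$.

Each value of the second index occurs with at most six values of the first. So by (4.1), the span of $F(X_l)$ has dimension at most

$$6(M+M^2+\dots+M^{l+1})\le12M^{l+1}.$$

Given $j\ge2$, take the least $l\ge0$ with $j\le2^{M^l}$. Then $M^l\le M\log_2j$. Thus $F(v_1),\dots,F(v_j)$ span a space of dimension at most $12M^2\log_2j\le M^3\log_2j$. □

**THEOREM 4.1.** (Johnson-Lindenstrauss lemma for all $n$ at once) *Let $0<\delta\le1$, and let $v_1,v_2,\dots$ be a finite or infinite sequence in a separable real Hilbert space $H$. Then there is a $(1+\delta)$-embedding $F$ of the whole of $H$ into $\ell_2$ such that, for every $n$, the points $F(v_1),\dots,F(v_n)$ vanish outside the first*

$$\bigl\lfloor e^{101/\sqrt\delta}\log n\bigr\rfloor$$

*coordinates. The factor $e^{101/\sqrt\delta}$ cannot be replaced by any number less than $2^{1/(64\sqrt\delta)}/10$, even if the sequence is finite and $F$ need only be defined on its terms.*

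**PROOF.** By translation we may assume $v_1=0$. Put $M=\lceil e^{33/\sqrt\delta}\rceil$ and $M_t=M^{2^t}$ for $t\ge0$, so that $M_{t+1}^3=M_t^6$.

A finite sequence starting with $0$ is $M_t^6$-flat for some $t$. Apply Lemma 4.1 with $M_t,M_{t-1},\dots,M_0$ in turn. The result is an $M^3$-flat sequence. The composite map is a $D$-embedding, where

$$\log D\le\sum_{t\ge0}\frac{550}{4^t\log^2M}\le\frac{734}{33^2}\,\delta<\delta\log2\le\log(1+\delta).$$

By the Gram-Schmidt process, we may place the resulting sequence in $\ell_2$ so that its $j$-th term is supported on the first $\lfloor M^3\log_2j\rfloor$ coordinates.

For an infinite sequence, do this for each initial segment. The various images of the $j$-th term lie in a fixed bounded subset of a fixed finite-dimensional space. Passing to a diagonal subsequence, we obtain a $(1+\delta)$-embedding of the infinite sequence with the same condition on supports.

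Now let $w_1,w_2,\dots$ be dense in $H$. Apply what has been proved to the sequence $v_1,w_1,v_2,w_2,\dots$, padding the $v$'s with zeros if there are only finitely many. The embedding extends by continuity to a $(1+\delta)$-embedding of $H$. Since $2n-1\le n^2$, the images of $v_1,\dots,v_n$ use at most the first

$$M^3\log_2(2n-1)\le3M^3\log n\le e^{101/\sqrt\delta}\log n$$

coordinates.

For the last assertion, list the $n$ points of $V$ in Corollary 3.1 first, and then the remaining points of $V^*$. □

## REFERENCES

Alestalo, P. and Väisälä, J. (1997). Uniform domains of higher order III, *Ann. Acad. Sci. Fenn. Math.*, **22**, 445–464.

Alon, N. and Klartag, B. (2017). Optimal compression of approximate inner products and dimension reduction, *Proc. 58th IEEE Symposium on Foundations of Computer Science*, 639–650.

Bezdek, K. and Connelly, R. (2002). Pushing disks apart: the Kneser-Poulsen conjecture in the plane, *J. Reine Angew. Math.*, **553**, 221–236.

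Bishop, E. (1965). Differentiable manifolds in complex Euclidean space, *Duke Math. J.*, **32**, 1–21.

Duren, P. L. (1970). *Theory of $H^p$ Spaces*, Academic Press, New York.

Elkin, M., Filtser, A. and Neiman, O. (2018). Prioritized metric structures and embedding, *SIAM J. Comput.*, **47**, 829–858.

Frankl, P. and Maehara, H. (1990). Some geometric applications of the beta distribution, *Ann. Inst. Statist. Math.*, **42**, 463–474.

Jain, V. (2026). The sharp dimension bound in the Johnson-Lindenstrauss lemma, arXiv:2608.13782.

Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space, *Contemp. Math.*, **26**, 189–206.

Kalton, N. J. and Peck, N. T. (1979). Twisted sums of sequence spaces and the three space problem, *Trans. Amer. Math. Soc.*, **255**, 1–30.

Kirszbraun, M. D. (1934). Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.*, **22**, 77–108.

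Larsen, K. G. and Nelson, J. (2017). Optimality of the Johnson-Lindenstrauss lemma, *Proc. 58th IEEE Symposium on Foundations of Computer Science*, 633–638.

Mahabadi, S., Makarychev, K., Makarychev, Y. and Razenshteyn, I. (2018). Nonlinear dimension reduction via outer bi-Lipschitz extensions, *Proc. 50th ACM Symposium on Theory of Computing*, 1088–1101.

Narayanan, S. and Nelson, J. (2019). Optimal terminal dimensionality reduction in Euclidean space, *Proc. 51st ACM Symposium on Theory of Computing*, 1064–1069.

Słodkowski, Z. (1991). Holomorphic motions and polynomial hulls, *Proc. Amer. Math. Soc.*, **111**, 347–355.
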